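\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{hyp}{Hypothesis H}

\newcommand{\MINMAX}{\textsc{CG Min-Max Dissatisfaction}}
\newcommand{\NM}{\textsc{Numerical Matching}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PP}{\textsf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\problem}[3]{\medskip\noindent\textsc{#1}\par\noindent
\textbf{Input:} #2\par\noindent\textbf{Question:} #3\par\medskip}

\title{Lower Bounds for Min-Max Dissatisfaction on Preference Graphs\\ with Two Path Modules and Few Independent Set Modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

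\begin{document}
\maketitle

\begin{abstract}
Indivisible items are to be allocated to $k$ agents who share a preference graph on $n$ vertices, so that the largest dissatisfaction is minimized. For graphs partitioned into $d$ path modules and independent set modules, Chiarelli et al.\ proved fixed parameter tractability in $k+d$. They removed $k$ from the parameter when all modules are independent sets and left the general case open.

We show that two path modules already obstruct this. An algorithm with running time $f(d)\,n^{o(d)}$ for such graphs would decide, in subexponential time, every language that has certificates of linear length checkable in logarithmic space. A randomized algorithm achieves time $n^{O(d)}$ on these graphs. If the module sizes are written in binary, the problem is \NP-hard for a constant $d$. The same reduction shows that high-multiplicity bin packing is \NP-hard when the item sizes form a constant number of intervals, with constant multiplicity on each. Finally, for any number of path modules, an additive error of $O(2^dd^2\log^2n)$ can be achieved in time $f(d)\,n^{O(1)}$.
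\end{abstract}

\section{Introduction}

Many allocation problems become tractable when the items fall into a few types. An allocation can then be described by a few integers and found by integer programming in small dimension~\cite{Lenstra}. A prominent result of this kind is the theorem of Goemans and Rothvo{\ss}~\cite{GR} that bin packing with a constant number of item sizes is polynomial, even with multiplicities in binary. Under ordinal preferences there is a second natural kind of type: a group of items that are ranked among themselves but compare in the same way with everything else.

Both kinds appear in the model of Chiarelli et al.~\cite{common}, which builds on~\cite{general}. The agents share a directed acyclic graph on the items, whose arcs point from better items to worse ones. An agent is dissatisfied with an item if it receives neither that item nor a better one. The problem {\MINMAX} asks to minimize the largest number of items with which an agent is dissatisfied. The two kinds of types are the \emph{independent set modules} and the \emph{path modules} of the graph.

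The problem is \NP-hard for three agents, and polynomial for two agents, for graphs of width two, and for collections of out-stars~\cite{common}. For a graph made of $d$ modules, Section~5 of~\cite{common} gives two algorithms. The first allows both kinds of modules and is fixed parameter tractable (FPT) in $k+d$, where $k$ is the number of agents. The second is FPT in $d$ alone, but allows no paths. It solves integer programs whose dimension depends only on $d$, so for constant $d$ it is polynomial even when the module sizes are written in binary. Whether the exponential dependence on $k$ can also be avoided in the presence of paths was left open.

\subsection{Our contribution}

We give a conditional negative answer. For graphs with two path modules and $d$ modules in total, we prove the following in Section~\ref{sec:hard}.
\begin{enumerate}[(1)]
\item If {\MINMAX} can be solved in time $f(d)\,n^{o(d)}$, then for every $\varepsilon>0$, every language with linear-length certificates and a logarithmic-space verifier can be decided in time $O(2^{\varepsilon\ell})$ on inputs of $\ell$ bits (Theorem~\ref{th:fpt}). For instance, every length-preserving function computable in logarithmic space could then be inverted in subexponential time.
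\item If the module sizes are written in binary, the problem is \NP-hard for a constant $d$ (Theorem~\ref{th:compact}).
\end{enumerate}
Each ingredient of these graphs is easy on its own, since two disjoint paths have width two. Statement~(1) rules out an FPT algorithm under a hypothesis stronger than $\PP\ne\NP$, which we discuss in Section~\ref{sec:prelim}. We do not prove $\mathsf{W[1]}$-hardness.

The reduction passes through numerical matching (Section~\ref{sec:matching}). As a by-product, the theorem of Goemans and Rothvo{\ss} does not extend from a constant number of sizes to a constant number of intervals of sizes, unless $\PP=\NP$ (Theorem~\ref{th:bin}). In the closest earlier hardness results known to us, the number of types grows with the input. This is so for numerical matching of two full intervals, shown to be \NP-hard by Yu, Hoogeveen and Lenstra~\cite{YHL}, and for the reduction to bin packing with logarithmically many sizes by Jansen, Ohnesorge and Pirotton~\cite{JOP}.

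Section~\ref{sec:alg} shows the limits of~(1). With at most two path modules, a randomized algorithm runs in time $n^{O(d)}$, so the order of the exponent in~(1) is attained. With any number of path modules, $k$ can be removed from the parameter at the price of an additive error $O(2^dd^2\log^2n)$.

The main difficulty is that an instance with $d$ modules contains only $O(d)$ numbers, so there is no room for one gadget per variable or per step of a computation. For~(1), the total length of these numbers must moreover be linear in $\ell$. In Section~\ref{sec:sim} we meet both requirements with a bounded one-counter automaton, and we draw on several known ideas. Fearnley and Jurdzi\'nski~\cite{FJ} packed several counters into one to prove \textsf{PSPACE}-hardness for such automata of unbounded size. Nguyen and Pak~\cite{NP} used continued fractions to obtain hardness with a constant number of integers. Our Lemma~\ref{lem:digits} rests on a variant of the digit descriptions of zeros and records of deterministic random walks by Bruin and Fokkink~\cite{BF}. Encoding computations by linear equations over polynomials with nonnegative coefficients goes back to Narendran~\cite{Narendran}, and cutting a computation into a constant number of nested levels to Nepomnja\v{s}\v{c}i\u{\i}~\cite{Nep}.

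\section{Preliminaries}\label{sec:prelim}

All intervals consist of integers, and logarithms are to base two. Let $G$ be a directed acyclic graph with $n$ vertices, called \emph{items}. A vertex \emph{dominates} the vertices reachable from it, itself included, and its \emph{value} is their number. An \emph{allocation} gives pairwise disjoint sets of items to $k$ agents. The \emph{satisfaction} of an agent is the number of vertices dominated by at least one of its items. Its \emph{dissatisfaction} is $n$ minus its satisfaction.

\problem{CG Min-Max Dissatisfaction}{A directed acyclic graph $G$ and integers $k$ and $\delta$.}{Is there an allocation to $k$ agents in which every dissatisfaction is at most $\delta$?}

We work with the target satisfaction $T=n-\delta$. As noted in~\cite{common}, one may assume that $k\le n$ and that each agent receives a nonempty antichain, that is, a set in which no vertex dominates another.

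A vertex set is a \emph{module} if all its vertices have the same in-neighbors and the same out-neighbors outside it. It is a \emph{path module} if it induces a directed path, and an \emph{independent set module} if it induces no arc. We assume that $G$ comes with a partition into $d$ such modules. From one module to another, either all arcs or no arcs are present. The \emph{compact encoding} of an instance lists these adjacencies and the kind of each module, together with the module sizes, $k$ and $\delta$ in binary.

Let $\LL$ be the class of languages $\Lambda$ for which there are a constant $c_0$ and a deterministic logarithmic-space machine $V$ such that
\[
w\in\Lambda\iff V\text{ accepts }(w,y)\text{ for some word $y$ with }|y|\le c_0|w|.
\]
The machine has two-way read-only access to both words. Clearly 3-SAT belongs to $\LL$.

\begin{hyp}
There are $\Lambda\in\LL$ and $\varepsilon>0$ such that no bounded-error randomized algorithm decides $\Lambda$ in time $O(2^{\varepsilon\ell})$ on inputs of $\ell$ bits.
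\end{hyp}

One candidate is syndrome decoding for a binary $r\times 2r$ Toeplitz matrix, given by its first row and column. If H fails, then every length-preserving function computable in logarithmic space can be inverted in subexponential time, by searching for a preimage bit by bit. A hypothesis about the number of input bits is the natural one here. An instance has a description of $O(d^2+d\log n)$ bits, so for large $n$ a lower bound $n^{\Omega(d)}$ is exponential in the length of that description.

We do not use the Exponential Time Hypothesis, whose recent refutation is discussed in~\cite{SH}. The new algorithms are subexponential in the length of a formula, while the usual translation of a logarithmic-space verifier gives a formula of superlinear length. We know of no consequence of these algorithms for~H.

\section{Simulating a verifier with few transitions}\label{sec:sim}

Fix $\Lambda\in\LL$. The construction has two parameters: a power of two $M\ge2$ and an integer $D\in[1,M]$. It turns a word of length $O(DM\log M)$ into $O(D)$ numbers of $O(M\log M)$ bits each. Until the end of Section~\ref{sec:hard}, hidden constants depend only on $\Lambda$, and never on $D$ or $M$.

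\subsection{Replacing the input by a histogram}

A \emph{printer} is a nondeterministic Turing machine with one work tape, on which it is given $D$ and $M$. It has no other input, and it writes a sequence of binary numbers on a write-only output tape.

\begin{lemma}\label{lem:printer}
There are an integer $c\ge1$ and a printer with the following properties. Each computation uses $O(\log M)$ space, takes at most $M^c$ steps, and prints only numbers below $4DM$. For each word $w$ with
\begin{equation}\label{eq:room}
DM\log M\ge c\,(|w|+1),
\end{equation}
one can compute in time $M^{O(1)}$ numbers $h(z)\le M^c$, for $0\le z<4DM$, such that $w\in\Lambda$ if and only if some accepting computation prints every $z$ exactly $h(z)$ times.
\end{lemma}

\begin{proof}
Pad $w$ and the certificate to $DM\log M$ bits each, by appending a one and then zeros. This is possible if $c$ is large. Modify $V$ to work on the padded words and to reject malformed or overlong certificates. It uses $O(\log M)$ space and at most $\rho=M^{O(1)}$ steps. Cut its input into $2DM$ \emph{cells}, numbered from $0$, each holding a number in $[0,M-1]$.

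The printer simulates $V$ for exactly $\rho$ rounds, one step per round, with $V$ idle after it halts. In each round and for each cell $i$, the printer guesses a number $a\in[0,M-1]$. It prints $a$ copies of $2i$ and $a^2$ copies of $2i+1$. The guess for the cell under the input head supplies the symbol read by $V$. The printer rejects if $V$ exceeds its space bound or has not accepted after $\rho$ rounds. Otherwise, for each cell $i$ of the certificate, it guesses $a_i\in[0,M-1]$ and prints $\rho(M-a_i)$ copies of $2i$ and $\rho(M^2-a_i^2)$ copies of $2i+1$. Then it accepts.

For a cell $i$ of the padded word $w$, let $a_i$ be its content, and put $h(2i)=\rho a_i$ and $h(2i+1)=\rho a_i^2$. For a cell $i$ of the certificate, put $h(2i)=\rho M$ and $h(2i+1)=\rho M^2$.

If $w\in\Lambda$, then guessing according to $w$ and a valid certificate produces $h$. Conversely, let an accepting computation produce $h$. The $\rho$ guesses $a$ made for any cell $i$ during the rounds satisfy $\sum a=\rho a_i$ and $\sum a^2=\rho a_i^2$. Hence $\sum(a-a_i)^2=0$, and they all equal $a_i$. So $V$ was simulated on $w$ and one fixed certificate, and it accepted.
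\end{proof}

\subsection{Short sets}

An \emph{automaton} is a finite directed multigraph of \emph{states} and \emph{transitions}, with an initial and a final state. Each state has a finite interval as its \emph{guard}, and the initial and final states have guard $\{0\}$. Each transition has an integer \emph{increment} and an \emph{output} in $\Z^r$; both are zero unless we say otherwise. A \emph{run} is a walk from the initial to the final state in which the \emph{counter}, the sum of the increments so far, always lies in the guard of the current state.

An automaton is either \emph{plain} or has $4D$ distinct \emph{marked} loops, numbered from $0$. The \emph{result} of a run is the pair $(x;\tau)\in\Z^r\times\N^{4D}$, where $x$ is the sum of its outputs and the \emph{tally} $\tau$ counts the uses of each marked loop. For plain automata the tally is zero and is omitted.

An integer depending on $D$ and $M$ is \emph{short} if it has absolute value $M^{O(M)}$ and can be computed in time $M^{O(1)}$. A set $S\subseteq\Z^r\times\N^{4D}$ depending on $D$ and $M$, with $r$ fixed, is \emph{short} if there is a constant $\gamma$ with the following property. For every $R\ge M^{\gamma M}$ one can construct, in time polynomial in $\log R$, an automaton with at most $\gamma D$ states and transitions and with numbers of absolute value at most $R^\gamma$, such that
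\begin{itemize}
\item every element of $S$ is the result of a run of length at most $M^{\gamma M}$, and
\item the result of every run of length at most $R$ belongs to $S$.
\end{itemize}
We call $S$ plain or marked according to these automata.

\begin{lemma}\label{lem:closure}
The following sets are short.
\begin{enumerate}[(a)]
\item A set consisting of one vector of short integers.
\item The union and the Cartesian product of two short sets, at most one of which is marked. In a product, the tallies are added.
\item The set $\{(Fx;\tau):(x;\tau)\in S\}$, for a short set $S$ and a matrix $F$ of short integers.
\item The set $\{(x;\tau)\in S:x_1=0\}$, for a short set $S$.
\item The set of all sums of exactly $N$ elements of a short set, with repetitions allowed, for a short integer $N\ge0$.
\end{enumerate}
Plain operands give plain sets.
\end{lemma}

\begin{proof}
For (a), use one transition. For (b), join the two automata in parallel or in series. For (c), apply $F$ to the output of every transition.

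For (d), take an automaton for $S$, let $E$ bound the absolute values of its numbers, and put $L=2RE+1$. If a transition has increment $e$ and first output coordinate $o$, change its increment to $Le+o$. Replace each guard $[\alpha,\alpha']$ by $[L\alpha-RE,L\alpha'+RE]$. Attach a new initial and a new final state, both with guard $\{0\}$. After at most $R$ transitions the new counter is $Lv+v'$, where $v$ is the old counter, $v'$ is the first output coordinate accumulated so far, and $|v'|\le RE$. Thus a new guard holds exactly when the old one does. The new final state can be entered exactly when $v=v'=0$.

For (e), add a hub state with guard $\{0\}$, a transition from the hub to the old initial state, and one from the old final state back to the hub. Attach a new initial and a new final state to the hub. In an extra coordinate, output $-N$ on the first transition and $1$ on each passage from the hub to the old initial state. Force this coordinate to be zero by the construction in (d), and then delete it.

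Each construction keeps one copy of every marked loop and satisfies the required bounds with a larger constant $\gamma$.
\end{proof}

In particular, intervals with short endpoints are short, since $[0,N]$ is the $N$-fold sum of $\{0\}\cup\{1\}$. We use the lemma mainly in the following form. Take a fixed number of membership conditions in short sets, at most one of them marked, such that every variable occurs in one of them. Add a fixed number of linear equations with short coefficients and short constant terms. Then the projection of the solution set onto any of the variables, together with the tally, is short. This follows by taking a product, appending the equations as new coordinates, forcing these to be zero, and projecting.

\subsection{A short set of digit strings}

Fix a short integer $Q=M^{O(1)}$ with $Q\ge M^c$, and put $K=10Q$. Let $\beta>K$ be the positive root of $t^2=Kt+1$. It is irrational, and we identify $\Z[\beta]$ with $\Z^2$ through the basis $1,\beta$. Multiplication by $\beta$ or by $\beta^M$ is then given by a matrix of short integers. Since $\sum_{i<j}(K-1)\beta^i<\beta^j$, we have:
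\begin{equation}\label{eq:unique}
\text{if $f\in\Z[t]$ has coefficients of absolute value below $K$ and $f(\beta)=0$, then $f=0$.}
\end{equation}
Write $\mathbf 1=\sum_{j=0}^{M-1}\beta^j$. The next lemma lets an automaton of constant size choose $M$ digits independently.

\begin{lemma}\label{lem:digits}
The set $\Pol=\bigl\{\sum_{j=0}^{M-1}e_j\beta^j: e_j\in[0,Q]\bigr\}$ is short and plain.
\end{lemma}

\begin{proof}
Define words over $\{\la,\lb\}$ by $F_{-1}=\lb$, $F_0=\la$ and $F_{j+1}=F_{j-1}F_j^K$. Equivalently, $F_{j+1}$ arises from $F_j$ by the substitution $\la\mapsto\lb\la^K$, $\lb\mapsto\la$. Let $\nu$ be the additive function on words with $\nu(\la)=1$ and $\nu(\lb)=\beta^{-1}=\beta-K$. Then $\nu(F_j)=\beta^j$.

\medskip\noindent\textbf{Step 1.} \emph{One guard forces the word $F_M$.}
We claim that for each $j\ge0$ there are positive integers $\omega,\omega'\le(K+1)^j$ with the following property. If $\la$ weighs $\omega$ and $\lb$ weighs $-\omega'$, then the weights of any two prefixes of $F_j$ differ by less than $\omega+\omega'$. The empty prefix is included.

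For $j=0$ take $\omega=\omega'=1$. Given such weights for $F_j$, let $\la$ weigh $-\omega'$ and $\lb$ weigh $\omega+K\omega'$ in $F_{j+1}$. The substitution then preserves the weight of each letter. Every new prefix ends inside a block $\lb\la^K$, and its weight exceeds the weight at the end of that block by an amount in $[0,K\omega']$. So all differences are less than $\omega+\omega'+K\omega'$. After a change of signs, the pair $(\omega',\omega+K\omega')$ has the property for $F_{j+1}$.

Take these weights for $F_M$, and let $I$ be the smallest interval containing the weights of its prefixes. From any point of $I$, at most one of the steps $+\omega$ and $-\omega'$ stays in $I$. Hence a word of length at most $|F_M|$ has all its prefix weights in $I$ exactly when it is a prefix of $F_M$.

\medskip\noindent\textbf{Step 2.} \emph{The peaks of $F_M$ form a digit set.}
Label the edges $\{2i,2i+1\}$ of the integer line by $\la$ and the edges $\{2i-1,2i\}$ by $\lb$. A word defines a walk from $0$ that follows its letters. Even translations and the reflections $x\mapsto\pm1-x$ preserve the labels. Let $g_j$ be the walk of $F_j$, multiplied by $(-1)^j$. By induction and these symmetries, $g_j$ leads from $0$ to $1$, and $g_{j+1}$ consists of $g_{j-1}$ followed by $K/2$ repetitions of the two walks
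\[
1+g_j\quad(\text{from $1$ to $2$})\qquad\text{and}\qquad 2-g_j\quad(\text{from $2$ to $1$}).
\]
We have $g_0=(0,1)$ and $g_1=(0,1,2,1,\dots,2,1)$, and induction gives $1-j\le g_j\le j+1$ for $j\ge1$.

Call a prefix of $F_j$ a \emph{peak} if $g_j$ equals $j+1$ at its end. Let $\Pi_j$ be the set of $\nu$-values of the peaks. For $j\ge1$, both $g_{j-1}$ and $2-g_j$ stay below $j+2$. So the peaks of $F_{j+1}$ are exactly the peaks of the $K/2$ copies of $1+g_j$, and
\[
\Pi_{j+1}=\beta^{j-1}+\{2e\beta^j:0\le e<K/2\}+\Pi_j .
\]
By inspection this also holds for $j=0$, with $\Pi_0=\{1\}$. Therefore $\Pi_M=\xi+2\mathcal D$, where
\[
\xi=1+\beta^{-1}\mathbf 1,\qquad \mathcal D=\Bigl\{\sum_{j=0}^{M-1}e_j\beta^j:0\le e_j<K/2\Bigr\}.
\]

\medskip\noindent\textbf{Step 3.} \emph{The automaton.}
Take two states with guard $I$, which record the parity of the number of letters read. The initial state leads to the even one. From each of the two to the other there is one transition for each letter, with the weight of the letter as increment. It outputs the $\nu$-value of the letter, the step $\pm1$ of the walk, and a length of $1$. The step is determined by the letter and the parity.

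Both states lead to an exit state with guard $I$. This state has loops with increments $\pm1$, which allow the counter to be reset, and a loop that only adds $1$ to the length. The transition from it to the final state outputs $(-\xi,\,-(-1)^M(M+1),\,-|F_M|)$. Force the last two coordinates to be zero by the construction in Lemma~\ref{lem:closure}(d).

A run of length at most $R$ now reads a word of length at most $|F_M|$. By Step~1 this word is a prefix of $F_M$, and it is a peak. Conversely, every peak is read by a run of length $M^{O(M)}$. Thus $2\mathcal D$ is short. So is $\mathcal D$, which consists of the points $x$ of a short box with $2x\in2\mathcal D$. Finally, \eqref{eq:unique} gives $\Pol=\{x\in\mathcal D:Q\mathbf 1-x\in\mathcal D\}$.
\end{proof}

\begin{lemma}\label{lem:place}
The set $\{(j,\beta^j,a,a\beta^j):j\in[0,M-1],\ a\in[0,Q]\}$ is short and plain.
\end{lemma}

\begin{proof}
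We show that it consists of the tuples $(j,x,a,u)$ with $j\in[0,M-1]$, $a\in[0,Q]$ and $x,u\in\Pol$ for which there are $y,z,u',v\in\Pol$ with
\[
x=1+(\beta-1)y,\qquad y=j+(\beta-1)z,\qquad u+u'=Qx,\qquad u=a+(\beta-1)v .
\]
View the elements of $\Pol$ as polynomials in $t$ with coefficients in $[0,Q]$. By \eqref{eq:unique}, the first two equations are polynomial identities. Evaluating the first at $t=1$ shows that $x=t^i$ for some $i$, and then $y=1+\dots+t^{i-1}$. Evaluating the second at $t=1$ gives $i=j$. Now \eqref{eq:unique} also applies to the last two equations. The third shows that $u$ is an integer multiple of $t^j$, and the fourth gives $u(1)=a$.

Conversely, for $x=t^j$ and $u=at^j$, take $y=\sum_{i<j}t^i$, $z=\sum_{i<j}(j-1-i)t^i$, $u'=(Q-a)t^j$ and $v=ay$.
\end{proof}

\subsection{The simulation}

\begin{proposition}\label{prop:automaton}
Given $D$, $M$ and a word $w$ satisfying \eqref{eq:room}, one can construct in time $M^{O(1)}$ a marked automaton with $O(D)$ states and transitions, an integer $R$, and integers $b_0,\dots,b_{4D-1}\in[0,R]$, such that $w\in\Lambda$ if and only if some run of length exactly $R$ has tally $(b_i)$. All numbers have absolute value $M^{O(M)}$.
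\end{proposition}

\begin{proof}
Describe a configuration of the printer of Lemma~\ref{lem:printer} by four nonnegative integers: the state, the tape to the left of the head, the rest of the tape, and the part of the current output number written so far. The two parts of the tape are read in a fixed base, with the blank as digit zero and the least significant digit next to the head. We choose $Q$ so large that all reachable configurations lie in $[0,Q]^4$. The printer may be assumed to erase its tape before accepting. Then the accepting configuration is unique, and we allow an idle step from it to itself. After distinguishing cases on the symbols at the head, each instruction is a system of linear equations in the old configuration, the new configuration, and auxiliary variables in $[0,Q]$.

Define $\varphi(x+y\beta)=x+Ky$ and $u_j=\varphi(\beta^j)$. Then $u_0=1$, $u_{j+1}\ge Ku_j$ and $u_j\le(K+1)^j$. To a step that finishes printing the number $iM+j$, with $0\le j<M$, assign the tally $u_j\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector. All other steps have tally zero. Let $\Sigma$ be the set of triples $(\kappa,\kappa';\tau)$ with $\kappa,\kappa'\in[0,Q]^4$ such that a step with tally $\tau$ leads from $\kappa$ to $\kappa'$.

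We first show that $\Sigma$ is short. Put $Y=(K+1)^M$. The marked set
\[
\{(i,y;\,y\mathbf e_i):0\le i<4D,\ 0\le y\le Y\}
\]
is short. Indeed, let a transition with output $(i,0)$ lead from the initial state to a state with guard $[0,Y]$. This state carries the $i$th marked loop, with increment $1$ and output $(0,1)$. Follow these states by a common state with the same guard and a loop of increment $-1$, and then by the final state. By Lemma~\ref{lem:place}, the set of pairs $(j,u_j)$ with $0\le j<M$ is short. Take the union of the systems for the instructions that finish a number, and add the conditions that this number is $iM+j$ and that $(i,u_j;\tau)$ lies in the marked set. The union of the result with the systems for all other instructions is $\Sigma$. The marked set was used once.

Next, let $S\subseteq[0,Q]^4\times[0,Q]^4\times\N^{4D}$ be any short set. Let $S^{(M)}$ be its $M$-fold composition as a relation, with the tallies added. We claim that $S^{(M)}$ is short. By Lemma~\ref{lem:place}, the set
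\[
\{(\beta^j,\beta^j\kappa,\beta^j\kappa';\tau):0\le j<M,\ (\kappa,\kappa';\tau)\in S\}
\]
is short. Let $(x,y,y';\tau)$ range over its $M$-fold sum, let $s,s'\in[0,Q]^4$, and impose
\[
x=\mathbf 1,\qquad y+\beta^Ms'=s+\beta y'.
\]
By \eqref{eq:unique}, the first equation says that each $j$ occurs in exactly one summand. Write $\kappa_j,\kappa'_j$ for the configurations in that summand. Again by \eqref{eq:unique}, the second equation says that $\kappa_0=s$, that $\kappa_{j+1}=\kappa'_j$ for $j<M-1$, and that $\kappa'_{M-1}=s'$. So the projection onto $(s,s';\tau)$ is $S^{(M)}$, which proves the claim.

Apply the claim $c$ times, starting with $\Sigma$, and fix the two ends to be the initial and the accepting configuration. It follows that the set of tallies of accepting computations is short. A computation that prints each $z$ exactly $h'(z)$ times has $i$th tally coordinate $\sum_{j<M}h'(iM+j)u_j$. Since $h'(z)\le M^c<K$ and $u_{j+1}\ge Ku_j$, the tally determines $h'$. Put $b_i=\sum_{j<M}h(iM+j)u_j$, and construct the automaton for a sufficiently large $R=M^{O(M)}$. By Lemma~\ref{lem:printer}, $w\in\Lambda$ exactly when some run of length at most $R$ has tally $(b_i)$. An additional loop at the final state makes the length exactly~$R$.
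\end{proof}

\section{Numerical matching with few intervals}\label{sec:matching}

\problem{Numerical Matching}{Sets $A,B$ and a multiset $C$ of positive integers, with $|A|=|B|=|C|$ and $\sum A+\sum B=\sum C$.}{Is there a bijection $\phi:A\to B$ such that the sums $a+\phi(a)$ form the multiset $C$?}

We say that an instance has \emph{$q$ pieces} if each of $A$ and $B$ is a union of at most $q$ intervals and $C$ has at most $q$ distinct elements. It is given by the endpoints, elements and multiplicities in binary.

\begin{lemma}\label{lem:matching}
Given $D$, $M$ and a word $w$ satisfying \eqref{eq:room}, one can construct in time $M^{O(1)}$ an instance of {\NM} with $O(D)$ pieces and numbers at most $M^{O(M)}$ that has a solution if and only if $w\in\Lambda$.
\end{lemma}

\begin{proof}
Start from Proposition~\ref{prop:automaton}. We lay out the configurations of the automaton on the integer line, so that a run becomes a path of jumps. A second path, in a separate interval, absorbs the unused jumps.

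Subdivide each transition by a new state that has the guard of its head. The first half keeps the increment, and the second half has increment zero. Call the halves \emph{arcs}. There are now no loops and no parallel arcs. The two halves $e$ of the $i$th marked loop are \emph{marked} and have budget $m_e=b_i$, and the state between them is \emph{remote}. Every other arc has budget $m_e=R$. Put $W=1+\sum_e m_e$, so that $W>2R$.

Let $s$ be the number of states, and let $E$ bound the absolute values of all increments and guard endpoints. Put $H=10W(E+1)$ and $J=2^sH$. Give the states $p$ distinct offsets $\theta_p$ of the form $2^iH$ with $i\ge0$. Use offsets below $J$ for the states that are not remote, and the smallest possible offsets above $4JW$ for the remote ones. For a state $p$ with guard $I_p$, and an arc $e=(p,p')$ with increment $c_e$, define
\[
U_p=\{\theta_p+Wv+i:v\in I_p,\ 0\le i<W\},\qquad \Delta_e=\theta_{p'}-\theta_p+Wc_e+1 .
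\]
Each $U_p$ is an interval within distance $H/10$ of $\theta_p$. Let $U$ be their union. The \emph{jumps} $\Delta_e$ have three properties.
\begin{enumerate}[(i)]
\item Every jump is congruent to $1$ modulo $W$.
\item If $e=(p,p')$ and both $u$ and $u+\Delta_e$ lie in $U$, then $u\in U_p$ and $u+\Delta_e\in U_{p'}$.
\item Unmarked jumps have absolute value at most $J$, and marked jumps have absolute value above $2JW$.
\end{enumerate}
Only (ii) needs comment. If $u\in U_r$ and $u+\Delta_e\in U_{r'}$, then $\theta_{r'}-\theta_r$ and $\theta_{p'}-\theta_p$ are multiples of $H$ that differ by at most $3H/10$. So they are equal, and a nonzero difference of two powers of two determines both powers.

Let $x_0$ be the offset of the initial state, and let $y_0$ be the offset of the final state plus $2R$. Let $\Gamma=[x_1-JW,x_1+JW]$, where $x_1$ is so large that the distance from $U$ to $\Gamma$ exceeds every $|\Delta_e|$. Put
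\[
y_1=x_1+\sum_em_e\Delta_e-(y_0-x_0).
\]
The two jumps of a marked loop have a sum of absolute value at most $J$, and $|y_0-x_0|\le J$. Hence $y_1\in\Gamma$. Define
\[
A'=(U\cup\Gamma)\setminus\{y_0,y_1\},\qquad B'=(U\cup\Gamma)\setminus\{x_0,x_1\}.
\]
Let $C'$ consist of $m_e$ copies of each $\Delta_e$, together with enough zeros to make $|C'|=|A'|$. By the choice of $y_1$ we have $\sum B'-\sum A'=\sum C'$. We claim that $w\in\Lambda$ if and only if there is a bijection $\psi:A'\to B'$ whose differences $\psi(a)-a$ form $C'$.

Suppose that $w\in\Lambda$, and take the corresponding run, which has $2R$ arcs. If it is in state $p$ with counter $v$ after $i$ arcs, represent this by the point $\theta_p+Wv+i$. We obtain a path from $x_0$ to $y_0$ in $U$. It exhausts the budgets of the marked arcs and respects the others. Perform the remaining jumps in any order, starting at $x_1$. By (iii) this second path stays in $\Gamma$, and it ends at $y_1$. By (i) neither path repeats a point, as there are only $W-1$ jumps in all. Let $\psi$ move along the two paths and fix all other points.

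Conversely, let $\psi$ be given. Its orbits are cycles and two paths from $\{x_0,x_1\}$ to $\{y_0,y_1\}$. By (i) every cycle is a fixed point, so the two paths carry all $W-1$ jumps and no zero. No jump connects $U$ with $\Gamma$. Thus one path leads from $x_0$ to $y_0$ in $U$, and the other stays in $\Gamma$. By (iii) all marked jumps lie on the first path, and by (i) this path has exactly $2R$ jumps. By (ii) it describes a run. This run has the required tally, so $w\in\Lambda$.

Finally, take $N_0$ larger than all elements of $\Gamma$ and all $|\Delta_e|$. Put $A=A'$, $B=N_0-B'$ and $C=N_0-C'$. Since $s=O(D)$ and $D\le M$, the instance has $O(D)$ pieces, and all numbers can be taken to be $M^{O(M)}$.
\end{proof}

\begin{theorem}\label{th:bin}
There is a constant $q$ such that the following problems are \NP-hard when all numbers are written in binary.
\begin{enumerate}[(a)]
\item {\NM} with $q$ pieces.
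\item Bin packing in which the item sizes form at most $3q$ intervals, and all sizes in one interval have the same multiplicity.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{lem:matching} to 3-SAT, with $D=1$ and with $M$ the least power of two above $c(|w|+1)$.

For (b), let $g=100\max(A\cup B\cup C)$. Take items of sizes $g+a$, $4g+b$ and $16g-z$, for $a\in A$, $b\in B$ and $z\in C$, and take $|C|$ bins of capacity $21g$. The total size equals the total capacity. Each bin holds at most one item of the third kind, and hence exactly one. The same then follows in turn for the second and the first kind. Such a bin is full exactly when $a+b=z$.
\end{proof}

\section{Hardness results for two path modules}\label{sec:hard}

A path offers every value from $1$ to its length, whereas the sets $A$ and $B$ have gaps. We fill the gaps with additional agents, who compete for a scarce supply of items of value one. As in the hardness proof of~\cite{common}, the threshold is chosen so that no value can be wasted.

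\begin{lemma}\label{lem:embed}
An instance of {\NM} with $q$ pieces can be transformed in polynomial time into the compact encoding of an equivalent instance of {\MINMAX} with two path modules and at most $6q+8$ independent set modules. The graph has $O(N^2)$ vertices, where $N=2+\max(A\cup B\cup C)$.
\end{lemma}

\begin{proof}
Write $A_1=A$ and $A_2=B$. A \emph{gap} of $A_i$ is a maximal interval in $[1,N]\setminus A_i$. For $x$ in a gap, let $t_i(x)$ be the largest element of that gap. Take two paths $P_1,P_2$ with $N$ vertices each, and two sets of sinks $S_1,S_2$ with
\[
|S_i|=\sum_{x\in[1,N]\setminus A_i}\bigl(t_i(x)-x\bigr).
\]
Both sets are nonempty, because $N-1,N\notin A_i$. Put $v=1+2N+|S_1|+|S_2|$ and $T=2v$. Add an ordered set $Z$ of $T$ further sinks, and the following sources.
\begin{itemize}
\item Two \emph{collectors}, with arcs to all of $P_1\cup P_2\cup S_1\cup S_2$. Each has value $v$.
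\item For each element $z$ of the multiset $C$, a \emph{target}, with arcs to all of $S_1\cup S_2$ and to the first $v+2N-z$ vertices of $Z$. It has value $T-z$.
\item For each $i\in\{1,2\}$ and $x\in[1,N]\setminus A_i$, an \emph{$i$-filler}, with arcs to all of $P_{3-i}\cup S_{3-i}$ and to the first $v+N+|S_i|-t_i(x)$ vertices of $Z$. It has value $T-t_i(x)$.
\end{itemize}
All these initial segments of $Z$ have length in $[1,T]$. Let $k$ be the number of sources, and let $T$ be the target satisfaction.

The paths $P_1$ and $P_2$ are modules, and so are $S_1$, $S_2$ and the pair of collectors. The targets and fillers form at most $3q+2$ modules, one for each distinct element of $C$ and one for each gap. Their initial segments cut $Z$ into at most $3q+3$ modules. This gives the stated bounds.

Suppose that $\phi$ is a solution of the matching instance. Give each agent one source. Add $v$ vertices of $Z$ to each collector. To the target of $a+\phi(a)$, add the vertex of value $a$ in $P_1$ and the vertex of value $\phi(a)$ in $P_2$. To the $i$-filler of $x$, add the vertex of value $x$ in $P_i$ and $t_i(x)-x$ vertices of $S_i$. Every agent has satisfaction $T$.

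Conversely, suppose that every agent has satisfaction at least $T$. The collectors and $Z$ have total value $2T$. The $i$-fillers, $S_i$ and $P_i$ have total value $(N-|A_i|)T+\sum A_i$. The targets have total value $|C|T-\sum C$. So all values add up to $kT$. The satisfaction of an agent is at most the total value of its items. Therefore every vertex is allocated, the items of each agent dominate pairwise disjoint sets, and their values add up to exactly $T$.

Any two sources dominate a common vertex, in $S_1\cup S_2$ or in $Z$. Hence each agent has exactly one source. An agent with a collector can add only vertices of $Z$, and it needs $v$ of them. So these two agents exhaust $Z$. An agent with a target can then add only one vertex of each path. An agent with an $i$-filler can add only one vertex of $P_i$ and vertices of $S_i$. Thus exactly $N$ agents can take a vertex of $P_i$, and each of them does.

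Consider a gap of $A_i$ with $g$ elements and largest element $t$. If an agent with one of its fillers holds the vertex of value $x$ in $P_i$, then it holds exactly $t-x\ge0$ vertices of $S_i$. These $g$ agents therefore hold at least $0+1+\dots+(g-1)$ vertices of $S_i$, with equality only if their path vertices have exactly the values in the gap. The sum of these lower bounds over all gaps is $|S_i|$, so equality holds for every gap. The agents with targets are left with exactly the values $A$ in $P_1$ and $B$ in $P_2$. An agent holding the target of $z$ and the values $a$ and $b$ has $T-z+a+b=T$. This solves the matching instance.
\end{proof}

\begin{theorem}\label{th:fpt}
Suppose that {\MINMAX}, restricted to graphs partitioned into two path modules and $d-2$ independent set modules, can be solved in time $f(d)\,n^{g(d)}$ for some functions $f$ and $g$ with $g(d)=o(d)$. Then for every $\varepsilon>0$, every language in $\LL$ can be decided in time $O(2^{\varepsilon\ell})$ on inputs of $\ell$ bits. The same implication holds for bounded-error randomized algorithms.

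In particular, under Hypothesis~H the problem is not fixed parameter tractable with respect to $d$.
\end{theorem}

\begin{proof}
Fix $\Lambda\in\LL$ and an integer $D$. For a word of length $\ell$, let $M$ be the least power of two that satisfies \eqref{eq:room}. For all large $\ell$ we have $M\ge D$ and $M\log M=O(\ell/D)$. Lemmas~\ref{lem:matching} and~\ref{lem:embed} give an equivalent instance with
\[
d\le c_1D\qquad\text{and}\qquad n\le 2^{c_2\ell/D},
\]
where $c_1$ and $c_2$ do not depend on $D$. Write out the graph and run the assumed algorithm. Up to a factor depending on $D$, this takes time $2^{c_2\ell(g^*+O(1))/D}$, where $g^*=\max_{d\le c_1D}g(d)$. Since $g^*=o(D)$, the exponent is at most $\varepsilon\ell$ for a sufficiently large $D$.
\end{proof}

Theorem~\ref{th:bin}(a) and Lemma~\ref{lem:embed} together give the second hardness result.

\begin{theorem}\label{th:compact}
There is a constant $d_0$ such that {\MINMAX} in compact encoding is \NP-hard for graphs partitioned into two path modules and at most $d_0$ independent set modules.
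\end{theorem}

\section{Algorithms based on modular partitions}\label{sec:alg}

In this section the graph is given explicitly. The first algorithm uses the determinant method for exact matching problems~\cite{MVV,CGM}.

\begin{theorem}\label{th:xp}
If at most two of the $d$ modules are path modules and the others are independent set modules, then {\MINMAX} can be decided for any number of agents by a randomized algorithm with one-sided error in time $n^{O(d)}$.
\end{theorem}

\begin{proof}
Let $P_1$ and $P_2$ be the paths, possibly empty. Let $V_i$ consist of $P_i$ and $k$ dummy vertices, which stand for taking nothing from $P_i$. The satisfaction of an agent is determined by its vertices $x\in V_1$ and $y\in V_2$, and by the vector $u$ that counts its items in each independent set module. For each triple $(x,y,u)$ with satisfaction at least $T$, join $x$ and $y$ by an edge with label $u$. We seek a matching of $k$ edges whose labels add up, coordinatewise, to at most the module sizes. For $i=1,2$, add $|V_i|-k$ new vertices joined to all of $V_i$ by edges with label zero. Then we seek a perfect matching with the same property.

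Give an edge $e$ with label $u$ the monomial $X_e\prod_jt_j^{u_j}$. Form the biadjacency matrix, adding the monomials of parallel edges. In its determinant, the coefficient of $\prod_jt_j^{s_j}$ is a polynomial of degree $O(n)$ in the $X_e$. It is nonzero exactly when some perfect matching has total label $s$. If it is nonzero, it remains so with probability at least $2/3$ when the $X_e$ are replaced by random integers from a suitable range of size $O(n)$. After this substitution the determinant has degree at most $n^2$ in each of at most $d$ variables. All its coefficients can be computed by interpolation in time $n^{O(d)}$.
\end{proof}

The second algorithm combines mixed integer programming with the rounding method of Beck and Fiala~\cite{BeckFiala}.

\begin{theorem}\label{th:approx}
For a graph partitioned into $d$ path modules and independent set modules, and for any number of agents, one can compute in time $f(d)\,n^{O(1)}$ an allocation whose maximum dissatisfaction exceeds the optimum by $O(2^dd^2\log^2n)$. Here $f$ is a computable function.
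\end{theorem}

\begin{proof}
A \emph{type} is a nonempty set $S$ of modules, none of which is reachable from another. The modules met by a nonempty antichain form a type. The \emph{position} of a path vertex is the number of vertices of its own module that it dominates.

Suppose that an agent of type $S$ holds one item of each independent set module in $S$, and holds the positions $x=(x_i)$ on the paths in $S$. Its satisfaction is $b_S+\sum_ix_i$, where $b_S$ depends only on $S$. To reach $T$ it needs $\sigma_S(x)=\max\{0,T-b_S-\sum_ix_i\}$ further items from the independent set modules in $S$. Call this number its \emph{demand}.

Introduce nonnegative integer variables $k_S$ and $y_{S,I}$, where $I\in S$ ranges over independent set modules, and nonnegative real variables $z_{S,x}$. Require
\[
\sum_Sk_S=k,\quad \sum_xz_{S,x}=k_S,\quad \sum_x\sigma_S(x)z_{S,x}\le\sum_{I\in S}y_{S,I},\quad \sum_{S\ni I}(k_S+y_{S,I})\le|I| .
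\]
Require also that each path vertex has \emph{load} at most one, where the load is the sum of the $z_{S,x}$ that use the vertex. If satisfaction $T$ is attainable, this program is feasible.

For each $S$, represent $(z_{S,x})_x$ by a flow of value $k_S$ in a layered network whose $i$th layer records $x_1+\dots+x_i$. Loads and total demands are linear in the flow. The program then has size $2^{O(d)}n^{O(1)}$ and at most $(d+1)2^d$ integer variables. Lenstra's algorithm for mixed integer programs~\cite{Lenstra} solves it in time $f(d)\,n^{O(1)}$. Find the largest feasible $T\le n$, and decompose the flows into paths to obtain $z$.

Round $z$ separately for each type. Number the vertices of each path from the top, and let $\lambda=\lceil\log n\rceil+1$. Each variable contributes to the load of at most $d\lambda$ dyadic intervals of the paths. Suppose that $r>4$ variables are fractional. Then fewer than $r/2$ dyadic intervals involve more than $2d\lambda$ of them. Since $r/2+2<r$, we can move the fractional variables in a nonzero direction that preserves the loads of these intervals, the sum $k_S$, and the total demand. Move until another variable becomes integral, and repeat.

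When at most four fractional variables remain, their fractional parts add up to an integer. Round up that many of them, choosing those of least demand, and round down the others. This preserves $k_S$ and does not increase the total demand. Altogether, the load of a dyadic interval changes by at most $2d\lambda+4$ for each type.

Each agent now has a type and requests a vertex on each path of that type. The top $j$ vertices of a path form at most $\lambda$ dyadic intervals. So they are requested at most $j+\eta$ times, where $\eta=2^d\lambda(2d\lambda+4)$. The total number of requests on a path is still at most its number of vertices, because the $k_S$ were preserved. Hand out the vertices from the top, in the order of the requests. Every agent then loses at most $\eta$ positions on each path. The variables $k_S$ and $y_{S,I}$ reserve enough items of the independent set modules to meet all demands. Every satisfaction is therefore at least $T-d\eta$.
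\end{proof}

\section{Conclusions}

Ranked groups of items are harder to allocate than groups of interchangeable items. Under Hypothesis~H, the number of agents cannot be removed from the parameter $k+d$ of~\cite{common}, and for two path modules the best randomized running time has exponent $\Theta(d)$. Assuming only $\PP\ne\NP$, no polynomial-time procedure reduces compact instances with two path modules to integer programs whose dimension depends on $d$ alone. The parameterized obstacle concerns exact solutions, since an additive error that is polylogarithmic for fixed $d$ removes it.

Three questions seem natural. Is the problem FPT in $d$ when there is exactly one path module? Is it polynomial, for explicitly given graphs and every fixed $d$, when there are three or more path modules? And how small can the constant in Theorem~\ref{th:bin} be made? We have not tried to optimize it.

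\end{document}
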